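# The Price of Implicit Communication: The Cost–Accuracy Tradeoff in Leader–Follower LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the decentralized linear quadratic Gaussian problem of Chen and Gündüz. Two agents observe the state perfectly, only the leader knows a Gaussian target, and the follower must learn it from the motion of the plant. Their linear scheme makes the follower's error decay exponentially. We determine the best performance over all measurable policies, assuming positive definite input weights, positive definite noise and target covariances, stabilizability, detectability, and a nonzero leader input matrix of any rank. For every horizon $n$ no smaller than the state dimension, and every terminal accuracy down to exponentially small in $n$, we give the minimum control cost in closed form up to a bounded additive term. Without an accuracy requirement, the cost exceeds that of explicit communication by $\kappa\log n+O(1)$, with $\kappa$ explicit, and a linear policy attains this. Under a fixed positive excess cost per step, the minimum terminal error has exact order $n^{-b}e^{-an}$, with $a$ and $b$ explicit. For a fully actuated leader with a nonzero state weight and a sufficiently large budget, $b>0$ and every affine policy loses the factor $n^{b}$.

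**Index Terms**—Implicit communication, decentralized control, LQG, feedback coding, nonlinear policies.

## I. Introduction

This paper concerns two agents that steer a linear system toward a target known to only one of them. The informed agent, called the leader, has no link to the other agent, called the follower. It can only signal through the state of the plant. Chen and Gündüz [1] introduced this model and showed that such signaling works. We ask how well it can work: *for a given control cost, how accurately can the follower learn the target under any policy at all?*

Let $\Sigma_t$ be the follower's error covariance, $d_0$ the state dimension and $r$ the rank of the leader's input matrix. The main results of [1] concern a linear scheme whose signaling power stays above some $\sigma>0$. For $r=d_0$, Theorem 1 there gives $\operatorname{Tr}\Sigma_t\le(1+\sigma\psi)^{-t}\operatorname{Tr}\Sigma_0$. For $r<d_0$, Theorem 2 there gives a contraction by $(1+\sigma\pi)/(1+2\sigma\pi)$ every $d_0/r$ steps. Here $\psi$ and $\pi$ are the smallest channel gains. These theorems have no converse. The control cost is optimized only within the scheme, and it is compared with the explicit-communication cost by simulation.

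The obstacle to a converse is that the message is part of the control task. A leader that pushes the state toward the target both reveals the target and does useful work. Signaling power is therefore not the same as control loss, and a capacity bound alone does not give the tradeoff. We show that the useful work is worth exactly $\Delta\log n+O(1)$ over a horizon $n$, where $\Delta$ is the sum of the positive eigenvalues of an explicit matrix.

Under the assumptions of Section III-A, and for every rank $r\ge1$, we make three contributions.

1. We find the minimum cost subject to $\Sigma_n\preceq\epsilon\Sigma_0$ up to a bounded additive term, uniformly over $n\ge d_0$ and $e^{-\alpha n}\le\epsilon\le1$, for any fixed $\alpha>0$ (Theorems 1 and 2). The case $\epsilon=1$ solves the control problem of [1] to within a constant.
2. We find the minimum of $\operatorname{Tr}\Sigma_n$ under a fixed positive excess cost per step, up to a constant factor, for all large $n$ (Theorem 3(a)). This replaces the two error bounds of [1] by matching upper and lower bounds at the terminal time.
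3. We prove that affine policies miss this minimum by a power of $n$ when the leader is fully actuated, the state weight is nonzero and the budget is large enough (Theorem 3(b)).

Section II reviews earlier work and Section III sets up the problem. Section IV treats $\epsilon\ge1/n$ and contains the general lower bound. Section V treats $\epsilon\le1/n$. Section VI evaluates two examples, and Section VII concludes.

## II. Related Work

The closest work is [1], from which we take the model, the use of a common estimate in both agents' inputs, and round-robin transmission. The capacity of a plant for messages *independent* of the control task was studied in [2]–[4], and [3] gives it in water-filling form. Error exponents for continuous messages over feedback channels are studied in [5], and linear coding of vector sources in [6], [7]. The exponential rate in Theorem 3 is the one these results suggest. What is new here is the logarithmic term in the cost, the resulting polynomial factor in the error, and their optimality among all policies.

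Nonlinear signaling can beat linear signaling, as Witsenhausen showed [8]. Conditions for affine optimality in two-stage problems appear in [9], and [10] solves a multistage problem within a linear signaling class. Logarithmic costs of learning while controlling are classical in adaptive design [11], where no informed agent is present.

Our schemes use several known tools:

- Elias's refinement step [12];
- the correction of integer errors described by Gallager and Nakiboğlu [13];
- superposition with successive decoding [14];
- a quantile transform, as in posterior matching [15].

The idea of refining information that the receiver obtains cheaply comes from systematic lossy coding [16] and is related to state amplification [17].

## III. Problem Statement

### A. System Model

The plant is
$$x_{t+1}=Ax_t+B_1v_t+B_2q_t+w_t,\qquad x_t\in\mathbb R^{d_0}.\tag{1}$$
The initial state, the target $x_*\sim\mathcal N(0,\Sigma_0)$ and the noises $w_t\sim\mathcal N(0,W)$ are independent zero-mean Gaussian vectors. A *policy* chooses the leader's input $v_t$ as a Borel function of $(x_*,x_0,\dots,x_t)$, and the follower's input $q_t$ as a Borel function of $(x_0,\dots,x_t)$. With $u_t=(v_t,q_t)$, $B=[B_1\ B_2]$ and $\|x\|_F^2=x^\top Fx$, the cost is
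$$J_n=\mathbb E\Big[\sum_{t=0}^{n-1}\big(\|x_t-x_*\|_F^2+\|u_t\|_G^2\big)+\|x_n-x_*\|_{F_{\rm f}}^2\Big].\tag{2}$$

We assume throughout that:

- $W\succ0$, $\Sigma_0\succ0$, $G=\operatorname{diag}(G_1,G_2)\succ0$ and $F,F_{\rm f}\succeq0$, none depending on $n$;
- $(A,B)$ is stabilizable and $(A,F^{1/2})$ is detectable;
- $r=\operatorname{rank}B_1\ge1$.

Detectability and $G\succ0$ are not imposed in [1], whose error bounds do not involve the cost. The leader is *fully actuated* if $r=d_0$.

Let $J_n^{\rm ex}$ be the optimal cost when both agents know $x_*$, and call $\mathcal E_n=J_n-J_n^{\rm ex}$ the *excess cost*. Put
$$\mathcal F_t=\sigma(x_0,\dots,x_t),\qquad e_t=x_*-\mathbb E[x_*|\mathcal F_t],\qquad \Sigma_t=\mathbb E[e_te_t^\top].$$

**Definition 1.** For $0<\epsilon\le1$, $\mathcal E^*(n,\epsilon)$ is the infimum of $\mathcal E_n$ over all policies with $\Sigma_n\preceq\epsilon\Sigma_0$.

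Every policy is feasible for $\epsilon=1$, so $\mathcal E^*(n,1)=\inf J_n-J_n^{\rm ex}$.

The cost $J_n^{\rm ex}$ is attained by $u_t=-K_tx_t+D_tx_*$. Here $\Phi_n=\bar D_n=F_{\rm f}$ and
$$\Omega_t=G+B^\top\Phi_{t+1}B,\quad K_t=\Omega_t^{-1}B^\top\Phi_{t+1}A,\quad D_t=\Omega_t^{-1}B^\top\bar D_{t+1},$$
$$\bar A_t=A-BK_t,\quad \Phi_t=F+A^\top\Phi_{t+1}\bar A_t,\quad \bar D_t=F+\bar A_t^\top\bar D_{t+1}.$$
Under our assumptions, $\Phi_t$ converges to a limit $\Phi$ as $n-t\to\infty$, and the limit $\bar A$ of $\bar A_t$ has spectral radius below one [18, Ch. 4, in dual form]. Set
$$\Omega=G+B^\top\Phi B,\quad \bar D=(I-\bar A^\top)^{-1}F,\quad D=\Omega^{-1}B^\top\bar D,\quad d=\operatorname{rank}D.$$

### B. The Implicit Channel

Projecting $v_t$ onto the $G_1$-orthogonal complement of $\ker B_1$ preserves the state and cannot increase the cost. We therefore take $v_t\in\mathbb R^r$. By simultaneous diagonalization, we choose its coordinates so that
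$$B_1^\top W^{-1}B_1=I_r,\qquad R\triangleq G_1+B_1^\top\Phi B_1=\operatorname{diag}(\rho_1,\dots,\rho_r),\tag{3}$$
with $0<\rho_1\le\dots\le\rho_r$. All matrices now refer to these coordinates. Write $\tilde I=[I_r\ 0]^\top$.

Our schemes use inputs
$$u_t=-K_tx_t+D_t\check x_t+\tilde Is_t,\tag{4}$$
where $\check x_t$ is an $\mathcal F_t$-measurable estimate of $x_*$ and the leader chooses $s_t$. Both agents can then compute
$$y_t=B_1^\top W^{-1}(x_{t+1}-\bar A_tx_t-BD_t\check x_t)=s_t+\bar w_t,\tag{5}$$
where $\bar w_t=B_1^\top W^{-1}w_t\sim\mathcal N(0,I_r)$.

Define the stage losses
$$f_t(s,e)=\|\tilde Is-D_te\|_{\Omega_t}^2,\qquad f(s,e)=\|\tilde Is-De\|_\Omega^2.$$
Factor $\Omega^{1/2}D=UT$, where $U$ has $d$ orthonormal columns and $T\in\mathbb R^{d\times d_0}$ has full row rank. With $L=\tilde I^\top\Omega^{1/2}U$ and $\bar R=R-LL^\top$,
$$f(s,e)=s^\top Rs-2s^\top LTe+|Te|^2=s^\top\bar Rs+|Te-L^\top s|^2.\tag{6}$$
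Thus $s^\top\bar Rs=\min_ef(s,e)\ge0$. The matrix $R$ prices a signal unrelated to the task, and $\bar R$ prices a signal aligned with it. If $d=0$, all terms involving $T$ or $L$ are absent.

**Lemma 1.** There are $\delta\in(0,1)$ and $c,C>0$, depending only on the system, with the following properties.

(a) $|f_t(s,e)-f(s,e)|\le C\delta^{n-t}(|s|^2+|e|^2)$.

(b) A finite-cost policy of the form (4) has $\mathcal E_n=\sum_{t<n}\mathbb Ef_t(s_t,x_*-\check x_t)$.

(c) For any finite-cost policy, let $s_t=v_t-\mathbb E[v_t|\mathcal F_t]$ and $P_t=\mathbb E[s_ts_t^\top]$. Then $\Sigma_n\succ0$ and
$$\mathcal E_n\ge\sum_{t<n}\mathbb Ef_t(s_t,e_t),\qquad \sum_{t<n}\log\det(I+P_t)\ge\mathcal I_n\triangleq\log\frac{\det\Sigma_0}{\det\Sigma_n},\tag{7}$$
$$\mathbb Ef_t(s_t,e_t)\ge c\operatorname{Tr}P_t-C.\tag{8}$$

*Proof:* See Appendix A. ∎

### C. The Price of Signaling

For a water level $\nu\ge\rho_1$, define
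$$Y=\operatorname{diag}\big(\max\{1,\nu/\rho_i\}\big),\qquad V(\nu)=\operatorname{Tr}R(Y-I),\qquad \ell(\nu)=\log\det Y.\tag{9}$$
Both $V$ and $\ell$ increase continuously and strictly from $0$ to $\infty$. By water-filling, $\ell(\nu)/2$ is the capacity of (5) under $\mathbb E\,s^\top Rs\le V(\nu)$.

The additional quantity that we need is the *discount*
$$\Delta(\nu)=\operatorname{Tr}M,\qquad M=\big(\nu I-Y^{1/2}\bar RY^{1/2}\big)_+,\tag{10}$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. With $R_\nu=R-\nu Y^{-1}\succeq0$, we have
$$\nu I-Y^{1/2}\bar RY^{1/2}=Y^{1/2}(LL^\top-R_\nu)Y^{1/2}.\tag{11}$$
Hence $k\triangleq\operatorname{rank}M\le d$. Since $\bar R\succeq0$, we also have $0\preceq M\preceq\nu I$ and $\Delta(\nu)\le d\nu$.

Below, $c$ and $C$ are positive constants that may change between lines. They depend only on the system, on an upper bound for $\nu$, and in Section V on $\alpha$. They never depend on $n$, $t$, $\epsilon$ or the policy. The same applies to $O(1)$.

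## IV. Moderate Accuracy

### A. Implicit Coordination Scheme

We first choose coordinates for the target. Write $x_*=\Gamma_0\zeta$, where $\zeta\sim\mathcal N(0,I)$, $\Gamma_0\Gamma_0^\top=\Sigma_0$, and $T\Gamma_0=[\Gamma\ 0]$ with $\Gamma=[\gamma_1\cdots\gamma_d]$ invertible. Let the columns of $X$ be an orthonormal basis of the range of $M$, and put $[h_1\cdots h_k]=Y^{1/2}X$.

We are free to multiply $\Gamma$ and $X$ on the right by orthogonal matrices. A singular value decomposition of $\Gamma^{-1}L^\top Y^{1/2}X$ therefore lets us arrange that, for $i,j\le k$,
$$L^\top h_i=\tau_i\gamma_i,\quad 0\le\tau_i\le C,\quad h_i^\top Y^{-1}h_j=\mathbf 1\{i=j\},\quad \sum_{i\le k}h_i^\top\bar Rh_i=k\nu-\Delta(\nu).\tag{12}$$
For $i>k$, put $\tau_i=0$ and $h_i=(\sqrt{Y_{11}},0,\dots,0)^\top$. Then $h_i^\top Y^{-1}h_i=1$ and $h_i^\top Rh_i=\nu$.

The basic operation is a *refinement at power $p$* [12]. Suppose a scalar estimate has error $z$ with $\mathbb Ez^2=\sigma^2$. The leader sends $\sqrt p\,z/\sigma$ through independent standard Gaussian noise, and both agents add $\sigma\sqrt p/(1+p)$ times the output to the estimate. The new mean-square error is $\sigma^2/(1+p)$, whatever the distribution of $z$.

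We state the scheme in a form that can be reused in Section V. It sends a message $\bar\zeta$ over a channel $y_t=s_t+\tilde w_t$. For $n\ge d_0$, let
$$n_2=n-d_0,\qquad n_1=\lfloor n_2/2\rfloor,\qquad \eta=\max\{\epsilon,1/n\}.$$
Set $\eta_i=1/n$ for $i\le d$ and $\eta_i=\eta$ for $i>d$.

**Algorithm 1: Task-Aligned Coordination Scheme**

Initialize $\hat\zeta=0$, $\sigma_i^2=\mathbb E\bar\zeta_i^2$ and counters $j_i=0$. For $t=0,\dots,n_1-1$:

1. If $t\notin\{1,4,9,\dots\}$, serve coordinates $1,\dots,k$. Otherwise serve the next of $k+1,\dots,d_0$ in cyclic order, or none if $k=d_0$.
2. For each served $i$, set $p_i=0$ if $\sigma_i^2\le\eta_i$. Otherwise set $p_i=\min\{3/(j_i+1),\ \sigma_i^2/\tau_i^2\}$, where division by zero gives $\infty$.
3. Send $s_t=\sum_{i\text{ served}}h_i\sqrt{p_i}\,(\bar\zeta_i-\hat\zeta_i)/\sigma_i$.
4. For each served $i$, refine $\hat\zeta_i$ from the output $h_i^\top Y^{-1}y_t$, divide $\sigma_i^2$ by $1+p_i$, and increase $j_i$ by one.

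For $t\ge n_1$, send zero and hold $\hat\zeta$ fixed.

The choice $p_i=\sigma_i^2/\tau_i^2$ cancels coordinate $i$ in the last square of (6), so this coordinate is sent at the lower price $\bar R$. Let $\hat\zeta_t$ be the estimate at the start of step $t$, and let $\check e_t=x_*-\Gamma_0\hat\zeta_t$.

**Lemma 2.** Suppose $\bar\zeta$ has independent zero-mean entries with $|\bar\zeta_i-\zeta_i|\le n^{-1/2}$. Suppose the $\tilde w_t$ are i.i.d. $\mathcal N(0,Y)$ and independent of $\bar\zeta$. Then, for $t<n$,
$$\mathbb E|s_t|^2+\mathbb E|\check e_t|^2\le C,\qquad \mathbb E|T\check e_t|^2\le\frac C{t+1},\qquad \mathbb E|\zeta-\hat\zeta_{n_1}|^2\le C\eta,$$
and
$$\sum_{t<n}\mathbb Ef(s_t,\check e_t)\le\big(d\nu-\Delta(\nu)\big)\log n+(d_0-d)\nu\log\frac1\eta+C.\tag{13}$$

*Proof:* See Appendix B. ∎

The last $d_0$ steps form a *closing phase*. Suppose that at time $n_2$ the agents share an estimate of $\zeta$ with mean-square error at most $C_1\epsilon$. The leader refines its coordinates one at a time, at power $C_1$, on the first subchannel of (5). The mean-square error falls below $\epsilon$, which implies $\Sigma_n\preceq\epsilon\Sigma_0$. This adds $O(1)$ to the cost.

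### B. A Lower Bound for All Policies

The useful work done by a signal comes from its correlation with the follower's error. That correlation also reduces the error, so it cannot be sustained. The next lemma quantifies this without any assumption on the form of the policy.

**Lemma 3.** For every finite-cost policy and every $\nu\ge\rho_1$,
$$\mathcal E_n\ge nV(\nu)+\nu\big(\mathcal I_n-n\ell(\nu)\big)-\Delta(\nu)\log n-C.\tag{14}$$
Moreover,
$$\mathcal E_n\ge\rho_1\mathcal I_n-\Delta(\rho_1)\log n+cn\,\mathbb E|Te_n|^2-C.\tag{15}$$

*Proof:* Take $s_t$ and $P_t$ as in Lemma 1(c). Put $\xi_t=Te_t$, $m_t=\xi_t-\xi_{t+1}$ and $y_t=s_t+\bar w_t$. Both $y_t$ and $m_t$ are $\mathcal F_{t+1}$-measurable, hence orthogonal to $\xi_{t+1}$. Therefore
$$\mathbb E\,s_t\xi_t^\top=\mathbb E\,y_tm_t^\top,\qquad \mathbb E\,y_ty_t^\top=I+P_t,\qquad \mathbb E\,m_tm_t^\top=T(\Sigma_t-\Sigma_{t+1})T^\top.\tag{16}$$

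*Step 1: splitting the cross term.* Let $\Xi=Y^{-1/2}MY^{-1/2}$ and $E=[\Xi^{1/2}\ R_\nu^{1/2}]$. By (11), $LL^\top\preceq EE^\top$, so $L=EE^\dagger L$ and $\|E^\dagger L\|\le1$. Splitting $E^\dagger L$ into two blocks gives
$$L=\Xi^{1/2}T_1+R_\nu^{1/2}T_2,\qquad \Theta\triangleq I-T_2^\top T_2\succeq T_1^\top T_1.$$
Define $a_t=\mathbb E\,\xi_t^\top\Theta\xi_t$ and $g_t=\mathbb E|R_\nu^{1/2}s_t-T_2\xi_t|^2$. By (6) and (16),
$$\mathbb Ef(s_t,e_t)=\nu\operatorname{Tr}(Y^{-1}P_t)+g_t+a_t-2\,\mathbb E\,y_t^\top\Xi^{1/2}T_1m_t.$$
Young's inequality with weight $t+2$ gives
$$2\,\mathbb E\,y_t^\top\Xi^{1/2}T_1m_t\le\frac{\operatorname{Tr}\Xi(I+P_t)}{t+2}+(t+2)(a_t-a_{t+1}).$$

*Step 2: converting power to information.* Let $Z_t=Y^{-1/2}(I+P_t)Y^{-1/2}$ and $S_t=I-M/(\nu(t+2))\succ0$. Step 1 shows that
$$\mathbb Ef(s_t,e_t)\ge\nu\operatorname{Tr}(S_tZ_t)-\nu\operatorname{Tr}Y^{-1}+(t+2)a_{t+1}-(t+1)a_t+g_t.$$
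Applying $x\ge1+\log x$ to the eigenvalues of $S_tZ_t$ gives $\operatorname{Tr}(S_tZ_t)\ge r+\log\det Z_t+\log\det S_t$. By concavity, $\log(1-ax)\ge a\log(1-x)$ for $0\le a\le1$ and $0\le x<1$, so
$$\nu\log\det S_t\ge-\Delta(\nu)\log\frac{t+2}{t+1}.$$
Also $\nu(r-\operatorname{Tr}Y^{-1})=V(\nu)$. Hence $\mathbb Ef(s_t,e_t)\ge b_t+g_t$, where
$$b_t=V(\nu)+\nu\big(\log\det(I+P_t)-\ell(\nu)\big)-\Delta(\nu)\log\frac{t+2}{t+1}+(t+2)a_{t+1}-(t+1)a_t.$$

*Step 3: restoring the time dependence.* Since $a_t$ is nonincreasing, $b_t\le C+\nu\log\det(I+P_t)$. By (8), there is a constant $C_0$ such that $\operatorname{Tr}P_t>C_0$ implies $\mathbb Ef_t(s_t,e_t)\ge b_t+1$. If $\operatorname{Tr}P_t\le C_0$, we use Lemma 1(a) and Step 2 instead. In both cases
$$\mathbb Ef_t(s_t,e_t)\ge b_t+\min\{g_t,1\}-C\delta^{n-t}.$$
The terms in $a_t$ and the logarithms telescope. Summing and using (7) gives
$$\mathcal E_n\ge nV(\nu)+\nu\big(\mathcal I_n-n\ell(\nu)\big)-\Delta(\nu)\log n+Q_n-C,\tag{17}$$
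where $Q_n=na_n+\sum_{t<n}\min\{g_t,1\}\ge0$. This proves (14).

*Step 4: a cheap policy must reveal the target.* Fix $\nu=\rho_1$, so that $V=\ell=0$. To prove (15), it suffices to show that
$$n\lambda_n\le C(1+Q_n),\qquad \lambda_t\triangleq\mathbb E(h^\top\xi_t)^2,$$
for each vector $h$ of an orthonormal eigenbasis of $\Theta$. If its eigenvalue is positive, this follows from $na_n\le Q_n$.

Suppose instead that $\Theta h=0$. Then $h=T_2^\top T_2h$ and $|T_2h|=1$. With $\bar h=R_\nu^{1/2}T_2h$, it follows that $\mathbb E(\bar h^\top s_t-h^\top\xi_t)^2\le g_t$. Whenever $g_t\le\lambda_t/4$, (16) therefore yields
$$\mathbb E[(\bar h^\top y_t)(h^\top m_t)]\ge\lambda_t/2,\qquad \mathbb E(\bar h^\top y_t)^2\le|\bar h|^2+9\lambda_0/4.$$
By Cauchy–Schwarz, $\lambda_t-\lambda_{t+1}\ge c\lambda_t^2$, and so $1/\lambda_{t+1}\ge1/\lambda_t+c$.

The sequence $\lambda_t$ is positive and nonincreasing. If $g_t\le\lambda_t/4$ for at least $n/2$ values of $t$, then $n\lambda_n\le C$. Otherwise $Q_n\ge\frac n2\min\{\lambda_n/4,1\}\ge cn\lambda_n$, because $\lambda_n\le\lambda_0$. This proves (15). ∎

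### C. The Minimum Control Cost

Let $\mu_1\le\dots\le\mu_r$ be the eigenvalues of $\bar R$, and put $\mu_i=\infty$ for $i>r$. At most $d$ of them lie below $\rho_1$, so
$$\kappa\triangleq d\rho_1-\Delta(\rho_1)=\sum_{i=1}^d\min\{\mu_i,\rho_1\}.$$

**Theorem 1.** Uniformly over $n\ge d_0$ and $1/n\le\epsilon\le1$,
$$\mathcal E^*(n,\epsilon)=\kappa\log n+(d_0-d)\rho_1\log\frac1\epsilon+O(1),$$
and a linear policy attains the right side. In particular, $\inf J_n=J_n^{\rm ex}+\kappa\log n+O(1)$.

*Proof:* Run Algorithm 1 with $\nu=\rho_1$, $\bar\zeta=\zeta$ and $\tilde w_t=\bar w_t$. Use (4) with $\check x_t=\Gamma_0\hat\zeta_t$, and add the closing phase. This policy is linear. Lemma 2 and Lemma 1(a),(b) show that it is feasible and has at most the stated cost.

Conversely, take a feasible finite-cost policy. All diagonal entries of $\Gamma_0^{-1}\Sigma_n\Gamma_0^{-\top}$ are at most $\epsilon$. The first $d$ are at most $Cz/n$, where $z=n\mathbb E|Te_n|^2$. Hadamard's inequality gives
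$$\mathcal I_n\ge(d_0-d)\log(1/\epsilon)+d\log n-d\log(Cz),$$
with the last term absent if $d=0$. Substitute this in (15), and note that $cz-\rho_1d\log(Cz)$ is bounded below on $z>0$. ∎

*Remark 1.* By (6), $\ker\bar R$ consists of those $s$ for which $\tilde Is$ lies in the range of $D$. Thus $\kappa=0$ exactly when the range of $D$ lies in the range of $\tilde I$. The unconstrained excess cost stays bounded if and only if the follower's rows of $D$ vanish.

## V. High Accuracy

Fix $\alpha>0$ and let $e^{-\alpha n}\le\epsilon\le1/n$. Define $\nu\ge\rho_1$ by
$$n\ell(\nu)=d_0\log\frac1{n\epsilon}.\tag{18}$$
Since $\ell(\nu)\le d_0\alpha$, this level is bounded in terms of $\alpha$.

### A. Implicit Coordination Scheme with Two Layers

Algorithm 1 earns its discount from an error that decays slowly, whereas high accuracy needs an error that decays fast. We obtain both by sending the coarse and fine parts of the target in separate layers.

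Let $\lfloor\cdot\rceil$ denote rounding to the nearest integer. Put
$$N_i=\lfloor\sqrt n\,\zeta_i\rceil,\qquad \bar\zeta_i=N_i/\sqrt n,\qquad \omega_i=\Psi^{-1}\big(\Psi_{N_i}(\zeta_i)\big).$$
Here $\Psi$ is the standard normal distribution function, and $\Psi_m$ is the distribution function of $\zeta_i$ given $N_i=m$. Then $\omega\sim\mathcal N(0,I)$ is independent of $N$. The target is recovered through $\zeta_i=\chi(N_i,\omega_i)$, where $\chi(m,\cdot)=\Psi_m^{-1}\circ\Psi$.

**Algorithm 2: Two-Layer Coordination Scheme**

The agents use (4) with $\check x_t=\Gamma_0\hat\zeta_t$. For $t<n_2$, the leader sends $s_t=s_t^{(1)}+s_t^{(2)}$.

1. *Fine layer, $t<n_2$.* On subchannel $j\le r$, the signal $s_t^{(2)}$ refines coordinate $i\equiv t+j\pmod{d_0}$ of $\omega$ at power $Y_{jj}-1$. The estimate $\hat\omega$ starts at zero. The leader updates it from $\tilde w_t\triangleq y_t-s_t^{(1)}=s_t^{(2)}+\bar w_t$.
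2. *Coarse layer, $t<n_1$.* Algorithm 1, with message $\bar\zeta$, generates $s_t^{(1)}$ and $\hat\zeta_t$. Afterwards $\hat\zeta_t$ is held fixed.
3. *Correction, $n_1\le t<n_2$.* Start from $\hat N=\lfloor\sqrt n\,\hat\zeta_{n_1}\rceil$ and visit the coordinates cyclically. On the $j$th visit to $i$, the first entry of $s_t^{(1)}$ is $j\sqrt{Y_{11}}(N_i-\hat N_i)$ and the other entries are zero. Both agents add $\lfloor y_{t,1}/(j\sqrt{Y_{11}})\rceil$ to $\hat N_i$.
4. *Decoding, $t=n_2$.* Each $s_t^{(1)}$ is a known function of $N$ and earlier outputs. The agents evaluate these functions at $\hat N$, subtract the results from the outputs, and run the updates of item 1 to obtain $\hat\omega'$. They set $\check\zeta_i=\chi(\hat N_i,\hat\omega_i')$ and apply the closing phase to $\check\zeta$.

**Lemma 4.** Algorithm 2 has the following properties.

(a) The $\tilde w_t$ are i.i.d. $\mathcal N(0,Y)$ and independent of $N$. The signal $s_t^{(2)}\sim\mathcal N(0,Y-I)$ is independent of $(N,\tilde w_0,\dots,\tilde w_{t-1})$. Also $\sum_t\mathbb E\big|\mathbb E[s_t^{(2)}|\zeta]\big|^2\le C$.

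(b) $\sum_{n_1\le t<n_2}\mathbb E|s_t^{(1)}|^2\le C$.

(c) $\mathbb E|\zeta-\check\zeta|^2\le C\epsilon$.

*Proof:* See Appendix C. ∎

**Theorem 2.** Fix $\alpha>0$. Uniformly over $n\ge d_0$ and $e^{-\alpha n}\le\epsilon\le1/n$, with $\nu$ given by (18),
$$\mathcal E^*(n,\epsilon)=nV(\nu)+\big(d_0\nu-\Delta(\nu)\big)\log n+O(1).$$

*Proof:* A feasible policy has $\mathcal I_n\ge d_0\log(1/\epsilon)=n\ell(\nu)+d_0\log n$. The lower bound follows from (14).

Algorithm 2 is feasible by Lemma 4(c). For $t<n_2$, (6) gives
$$\begin{aligned}f(s_t,\check e_t)={}&f(s_t^{(1)},\check e_t)+\|s_t^{(2)}\|_R^2+2s_t^{(2)\top}\big[Rs_t^{(1)}-LT\Gamma_0(\bar\zeta-\hat\zeta_t)\big]\\&-2s_t^{(2)\top}LT\Gamma_0(\zeta-\bar\zeta).\end{aligned}$$
We sum the expectations of these four terms.

By Lemma 4(a), Lemma 2 applies with $\eta=1/n$. Over $t<n_1$, the first term therefore contributes at most $(d_0\nu-\Delta(\nu))\log n+C$. For $t\ge n_1$ it is at most $C(|s_t^{(1)}|^2+|T\check e_t|^2)$, which contributes $O(1)$ by Lemmas 2 and 4(b).

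The second term has mean $V(\nu)$. The third has mean zero, because the bracket is a function of $(N,\tilde w_0,\dots,\tilde w_{t-1})$.

For the fourth, condition on $\zeta$ and use $|\zeta-\bar\zeta|\le Cn^{-1/2}$. By Cauchy–Schwarz and Lemma 4(a), its total is at most
$$Cn^{-1/2}\sum_t\mathbb E\big|\mathbb E[s_t^{(2)}|\zeta]\big|\le C.$$

The closing phase costs $O(1)$. All $s_t$ and $\check e_t$ have bounded second moments, so Lemma 1(a),(b) completes the proof. ∎

### B. The Minimum Estimation Error

We now fix the cost and minimize the error. Every positive budget per step equals $V(\nu)$ for exactly one $\nu>\rho_1$.

**Theorem 3.** Fix $\nu>\rho_1$, and let $\mathcal D_n$ be the infimum of $\operatorname{Tr}\Sigma_n$ over all policies with $\mathcal E_n\le nV(\nu)$.

(a) For all sufficiently large $n$,
$$c\,n^{-\Delta(\nu)/(d_0\nu)}e^{-n\ell(\nu)/d_0}\ \le\ \mathcal D_n\ \le\ C\,n^{-\Delta(\nu)/(d_0\nu)}e^{-n\ell(\nu)/d_0}.$$

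(b) Suppose $r=d_0$, $F\ne0$ and $\nu>\rho_r$. Then $\Delta(\nu)>0$, while every affine policy with $\mathcal E_n\le nV(\nu)$ has $\operatorname{Tr}\Sigma_n\ge c\,e^{-n\ell(\nu)/d_0}$.

*Proof:* (a) The budget and (14) give $\mathcal I_n\le n\ell(\nu)+(\Delta(\nu)/\nu)\log n+C$. The lower bound follows from $\operatorname{Tr}\Sigma_n\ge d_0(\det\Sigma_n)^{1/d_0}$.

For the upper bound, fix $\beta\ge1$ and let $\epsilon_n=\beta n^{-\Delta(\nu)/(d_0\nu)}e^{-n\ell(\nu)/d_0}$. For large $n$, Theorem 2 applies with $\alpha=1+\ell(\nu)/d_0$. Its water level $\nu_n$ satisfies
$$n\big(\ell(\nu)-\ell(\nu_n)\big)=\theta_n\triangleq\big(d_0-\Delta(\nu)/\nu\big)\log n+d_0\log\beta\ge0.$$
The slope of $\ell$ on $[\rho_1,\nu]$ is at least $1/\nu$, so $0\le\nu-\nu_n\le\nu\theta_n/n$. Since $V'(x)=x\ell'(x)$ almost everywhere, $nV(\nu_n)\le nV(\nu)-\nu_n\theta_n$. By (10), $\Delta$ is Lipschitz on $[\rho_1,\nu]$. Theorem 2 now gives
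$$\mathcal E^*(n,\epsilon_n)\le nV(\nu)-d_0\nu\log\beta+C+o(1),$$
with $C$ independent of $\beta$. For a large enough fixed $\beta$, this is below $nV(\nu)$ for all large $n$. Hence $\mathcal D_n\le\epsilon_n\operatorname{Tr}\Sigma_0$.

(b) Here $R_\nu=0$, so $\Delta(\nu)=\operatorname{Tr}(L^\top YL)$ by (11). This is positive because $LT=B_1^\top\bar D\ne0$.

An affine policy has $s_t=H_te_t$ for a deterministic square matrix $H_t$. Thus
$$P_t=H_t\Sigma_tH_t^\top,\qquad \Sigma_{t+1}^{-1}=\Sigma_t^{-1}+H_t^\top H_t.$$
Let $p=\nu/\rho_r-1>0$, and call $t$ *regular* if $\|P_t-(Y-I)\|\le p/2$. At a regular time $P_t\succeq(p/2)I$. The matrix $\Sigma_t^{1/2}H_t^\top H_t\Sigma_t^{1/2}$ has the same eigenvalues as $P_t$, so $\Sigma_{t+1}\preceq\Sigma_t/(1+p/2)$. Consequently $\sum_{t\text{ regular}}\sqrt{\operatorname{Tr}\Sigma_t}\le C$.

The function
$$\phi(P)=\operatorname{Tr}(RP)-V(\nu)-\nu\big(\log\det(I+P)-\ell(\nu)\big)$$
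is strictly convex, has minimum zero at $Y-I$, and grows linearly. Hence $\phi(P_t)\ge c\operatorname{Tr}(I+P_t)$ at times that are not regular. Put
$$\vartheta_t=\mathbb Ef_t(s_t,e_t)-V(\nu)-\nu\big(\log\det(I+P_t)-\ell(\nu)\big).$$
By (6), (16) and Lemma 1(a),
$$\vartheta_t\ge\phi(P_t)-C\delta^{n-t}\operatorname{Tr}(I+P_t)-C\sqrt{\operatorname{Tr}(I+P_t)\operatorname{Tr}(\Sigma_t-\Sigma_{t+1})}.$$
For a large enough constant $t_0$, we obtain three cases:

- If $t$ is regular, then $\vartheta_t\ge-C\delta^{n-t}-C\sqrt{\operatorname{Tr}\Sigma_t}$.
- If $t$ is not regular and $n-t\ge t_0$, Young's inequality gives $\vartheta_t\ge-C\operatorname{Tr}(\Sigma_t-\Sigma_{t+1})$.
- If $n-t<t_0$, then $\vartheta_t\ge-C$ by (8).

Thus $\sum_t\vartheta_t\ge-C$. With (7) and the budget, this gives $\mathcal I_n\le n\ell(\nu)+C$, and the bound on the trace follows as in (a). ∎

*Remark 2.* The proof is unchanged if a fixed constant is added to the budget, which allows a comparison with [1]. At constant power $\sigma$, the schemes there have a constant signal covariance $P$ in the coordinates (3), and their excess cost is at least $n\operatorname{Tr}(RP)-O(1)$. Choose $\nu$ with $V(\nu)=\operatorname{Tr}(RP)$. Water-filling gives $\ell(\nu)\ge\log\det(I+P)$.

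If $r=d_0$, then $P\succeq\sigma\psi I$ and our exponent is at least $\log(1+\sigma\psi)$. If $r<d_0$, then $P\succeq\sigma\pi I$ and it is at least $(r/d_0)\log(1+\sigma\pi)$. The exponent guaranteed by [1, Theorem 2] stays below $(r/d_0)\log2$ at every power.

The bounds of [1] hold at each time, whereas Theorem 3 concerns the terminal time. The fine layer alone, applied directly to $\zeta$ with its running estimate used in (4), gives $\operatorname{Tr}\Sigma_t\le Ce^{-t\ell(\nu)/d_0}$ at each time with excess cost $nV(\nu)+O(1)$.

## VI. Numerical Examples

The following values are evaluations of the formulas above.

### A. Fully Actuated Leader

Take a scalar plant with scalar inputs and $F>0$, and let $\beta_i=B_i^2/G_i$. Then $\rho_1=W(\Phi+1/\beta_1)$ and $L^2=W(\Phi+1/(\beta_1+\beta_2))$. Theorem 1 becomes
$$\inf J_n-J_n^{\rm ex}=W\Big(\frac1{\beta_1}-\frac1{\beta_1+\beta_2}\Big)\log n+O(1).$$
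The coefficient depends on neither $A$ nor $F$.

Now let $A=0$ and set all other parameters to one. Then $\rho_1=2$, $\kappa=1/2$ and $\Delta(\nu)=3\nu/4$. At an excess cost of $2$ per step, [1, Theorem 1] gives the error $2^{-n}$, and no affine policy improves its order. The minimum over all policies has order $n^{-3/4}2^{-n}$.

### B. Under-actuated Leader

Let $A=0$, $B_1=(1,0)^\top$, $B_2=(0,1)^\top$ and $F=G=W=I_2$. Then $d=2$, $\rho_1=2$ and $\bar R=0$, so $\kappa=2$ and $\Delta(\nu)=\nu$. At an excess cost of $6$ per step, [1, Theorem 2] guarantees an error of order $(4/7)^{n/2}\approx0.756^n$. The minimum has order $n^{-1/2}2^{-n}$.

## VII. Conclusion and Future Work

Under the assumptions of Section III-A, we determined the tradeoff between control cost and terminal accuracy to within a constant, for accuracies down to exponentially small in the horizon. Information is paid for at the water-filling price, less a logarithmic discount for signals that also serve the task. Linear policies are optimal to within a constant for $\epsilon\ge1/n$, and they can be polynomially worse in error at exponential accuracy.

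The bounded terms have not been optimized and may matter at short horizons. We have not identified an exactly optimal policy for a fixed horizon. Both schemes also rely on perfect state observations, so the corresponding tradeoff with noisy observations is not covered.

## Appendix

### A. Proof of Lemma 1

(a) The Riccati recursion gives
$$\Phi_t-\Phi=\bar A^\top(\Phi_{t+1}-\Phi)\bar A_t,\qquad \bar D_t-\bar D=\bar A_t^\top(\bar D_{t+1}-\bar D)+(\bar A_t-\bar A)^\top\bar D.$$
Since $\bar A_t$ tends to the stable matrix $\bar A$ as $n-t\to\infty$, products of consecutive $\bar A_t$ decay geometrically in their length, uniformly. The first identity then gives geometric convergence of $\Phi_t$, $\Omega_t$ and $\bar A_t$. The second gives the same for $\bar D_t$ and $D_t$. This proves (a).

(b) Finite cost and $G\succ0$ imply that inputs and states are square integrable. The noise $w_t$ is independent of $(x_*,x_0,\dots,x_t)$, so completing squares backward in time gives
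$$\mathcal E_n=\sum_{t<n}\mathbb E\|u_t+K_tx_t-D_tx_*\|_{\Omega_t}^2.\tag{19}$$
Substituting (4) proves (b).

(c) The vector in (19), minus its conditional mean given $\mathcal F_t$, is $\tilde Is_t-D_te_t$. This gives the first inequality in (7).

Given $\mathcal F_t$, the state $x_{t+1}$ is a known shift of $B_1s_t+w_t$. The chain rule for mutual information, the Gaussian maximum-entropy bound and (3) give
$$\tfrac12\mathcal I_n\le I(x_*;x_0,\dots,x_n)\le\sum_{t<n}\tfrac12\log\frac{\det(W+B_1P_tB_1^\top)}{\det W}=\tfrac12\sum_{t<n}\log\det(I+P_t).$$
The right side is finite, so $\Sigma_n\succ0$. Finally, $f_t(s,e)\ge\frac12s^\top G_1s-\|D_te\|_{\Omega_t}^2$ and $\Sigma_t\preceq\Sigma_0$, which gives (8). ∎

### B. Proof of Lemma 2

By (12), coordinates served together see independent standard Gaussian noises. The errors $\bar\zeta_i-\hat\zeta_i$ therefore stay independent and zero-mean, with variances $\sigma_i^2\le4$. Since $p_i\le3$, both $\mathbb E|s_t|^2$ and $\mathbb E|\check e_t|^2$ are bounded.

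*One coordinate.* Fix $i$, and let $\sigma_{i,j}^2$ and $p_{i,j}$ be its variance and power when $j_i=j$. Call this turn *stopped* if $\sigma_{i,j}^2\le\eta_i$, *capped* if $p_{i,j}=3/(j+1)$, and *aligned* otherwise.

On an aligned turn $\tau_i^2/\sigma_{i,j}^2>(j+1)/3$, and this ratio then increases by one. The next turn is therefore aligned or stopped. A stopped coordinate stays stopped. So the capped turns form an initial segment, on which
$$\sigma_{i,j}^2=\frac{6\sigma_{i,0}^2}{(j+1)(j+2)(j+3)}.$$
In all three cases,
$$\sigma_{i,j}^2\le\frac C{(j+1)^3}+\frac{3\tau_i^2}{j+1}+\eta_i.\tag{20}$$
The variance before the last active turn exceeds $\eta_i$, so $\prod_j(1+p_{i,j})\le16/\eta_i$. Using $p\le\log(1+p)+p^2/2$ and $p_{i,j}\le3/(j+1)$, we get
$$\sum_jp_{i,j}\le\log(1/\eta_i)+C.\tag{21}$$

*The errors.* At time $t\le n_1$ we have $j_i+1\ge c(t+1)$ for $i\le k$, and $j_i+1\ge c\sqrt{t+1}$ for $i>k$. By (20),
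$$\sigma_i^2\le\frac C{t+1}\quad(i\le k),\qquad \sigma_i^2\le\frac C{(t+1)^{3/2}}+\eta_i\quad(i>k).\tag{22}$$
The stated error bounds follow, because $n_1+1\ge cn$, $|\zeta-\bar\zeta|^2\le d_0/n$, and $T\check e_t$ involves only the first $d$ coordinates.

*Times $t<n_1$ outside $\{1,4,9,\dots\}$.* The second form of (6), together with (12) and independence, gives
$$\mathbb Ef(s_t,\check e_t)\le\sum_{i\le k}p_ih_i^\top\bar Rh_i+C\sum_{i\le k}(\sigma_i-\tau_i\sqrt{p_i})^2+C\sum_{k<i\le d}\sigma_i^2+\frac Cn.$$
The square $(\sigma_i-\tau_i\sqrt{p_i})^2$ is at most $C(j_i+1)^{-3}$ on capped turns, zero on aligned turns, and at most $1/n$ on stopped turns. With (22), this shows that the last three terms sum to $O(1)$ over time. By (12) and (21), the first sums to at most $(k\nu-\Delta(\nu))\log n+C$.

*Times $t=m^2<n_1$, $m\ge1$.* The served coordinate, if any, has power $p\le C/m$, and $\mathbb E|T\check e_t|^2\le C/m^2$. The first form of (6) gives
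$$\mathbb Ef(s_t,\check e_t)\le\nu p+Cm^{-3/2}.$$
By (21), these times contribute at most $(d-k)\nu\log n+(d_0-d)\nu\log(1/\eta)+C$.

Each time $t\ge n_1$ contributes at most $C/n$. Adding the three contributions proves (13). ∎

### C. Proof of Lemma 4

(a) The fine layer depends only on $(\omega,\bar w_0,\bar w_1,\dots)$, which is Gaussian and independent of $N$. Since $r\le d_0$, the coordinates sent at one time are distinct. A refinement maps an independent Gaussian pair (error, noise) to an uncorrelated, hence independent, pair (new error, output).

By induction, the current errors are independent of one another and of all earlier $\tilde w$. This gives the stated distributions and independence properties.

If coordinate $i$ has error variance $\sigma^2$, then $\mathbb E[\omega_i-\hat\omega_i|\zeta]=\sigma^2\omega_i$. Its signal at power $p$ therefore has a conditional mean with second moment
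$$p\sigma^2=(1+p)\Big(\sigma^2-\frac{\sigma^2}{1+p}\Big).$$
The differences in parentheses telescope for each coordinate, so the total is at most $d_0Y_{11}$.

(b) By part (a) and Lemma 2, $\mathbb E|N-\hat N|^2\le C$ at time $n_1$. After the $j$th visit to $i$, we have $N_i-\hat N_i=-\lfloor Z/j\rceil$ almost surely, where $Z=\tilde w_{t,1}/\sqrt{Y_{11}}$ is standard Gaussian. Hence
$$\mathbb E(N_i-\hat N_i)^2\le4\,\mathbb E\big[Z^2\mathbf 1\{|Z|\ge j/2\}\big]\le Ce^{-j^2/16}.\tag{23}$$
The total expected energy is at most $C\sum_{j\ge0}(j+1)^2e^{-j^2/16}\le C$.

(c) Each coordinate receives at least $cn-1$ corrections. By (23), at time $n_2$,
$$\mathbb E|N-\hat N|^2\le Ce^{-cn^2}\le Ce^{-\alpha n}\le C\epsilon.$$
The estimate $\check\zeta$ lies in the rounding cell indexed by $\hat N$. On $\{\hat N\ne N\}$ we thus have $|\zeta-\check\zeta|\le C|N-\hat N|$, and this event contributes at most $C\epsilon$.

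On $\{\hat N=N\}$ we have $\hat\omega'=\hat\omega$. Each coordinate of $\omega$ uses each subchannel once in every $d_0$ steps. By (18),
$$\mathbb E(\omega_i-\hat\omega_i)^2\le e^{-\lfloor n_2/d_0\rfloor\ell(\nu)}\le Cn\epsilon.$$

Let $\varphi$ be the standard normal density. The cell indexed by $m$ has length $n^{-1/2}$, and $\varphi$ varies over it by a factor of at most $e^{|m|/\sqrt n+1}$. Therefore
$$0\le\frac{\partial\chi(m,x)}{\partial x}=\frac{\varphi(x)\Pr(N_i=m)}{\varphi(\chi(m,x))}\le n^{-1/2}e^{|m|/\sqrt n+1}.$$
Since $(\omega,\hat\omega)$ is independent of $N$,
$$\mathbb E\big[(\zeta_i-\check\zeta_i)^2\mathbf 1\{\hat N=N\}\big]\le\frac1n\,\mathbb E\big[e^{2|\bar\zeta_i|+2}\big]\,\mathbb E(\omega_i-\hat\omega_i)^2\le C\epsilon.$$
Summing over $i$ proves (c). ∎
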